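\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon_{\widehat\tau}}
\newcommand{\RCP}{\texttt{RCP}}
\newcommand{\BRCP}{\texttt{B-RCP}}
\newcommand{\hyp}[1]{\textbf{H}\ref{#1}}

\title{Rectified Conformal Prediction with a Near-Exact\\ Beta Coverage Law on Overlapping Groups}
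\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coverage of a split conformal predictor, given its calibration sample, follows a Beta law. We show that a single predictor can nearly follow this law on each of many overlapping groups, as if each group had been calibrated alone. The predictor is randomized, is fitted once from $n$ i.i.d.\ labeled pairs and $2n$ unlabeled covariates, and needs no optimization at test time. For every distribution, its realized coverage on a group lies, with probability at least $1-n^{-2}$, between two uniform order statistics whose ranks are within $\Delta$ of the conformal rank. Up to logarithms, $\Delta=\sqrt{|\GC|}$ for a finite family $\GC$, and $\Delta=o(\sqrt n)$ for every VC class. Under a local condition on the score distribution, the predictor retains the conditional accuracy of the underlying rectified score, up to a constant factor and an explicit remainder. Lower bounds show that finite VC dimension is necessary for these two properties to hold together, and that our trade-off between them is optimal for slabs up to logarithms. We also derive a limit law for the worst-slab coverage that depends only on the covariate distribution.
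\end{abstract}

\section{Introduction}

A prediction set is usually calibrated once and then used many times. Its user is therefore concerned with the \emph{realized} coverage, conditional on the calibration sample. For split conformal prediction with continuous scores, this quantity is distributed as a uniform order statistic, whatever the data distribution \citep{wilks,vovk}. This Beta law gives tolerance statements with no slack. It extends to disjoint groups, which can be calibrated separately.

Rectified Conformal Prediction (\RCP) of \citet{plassier} transforms a conformity score by an estimate of its conditional quantile, and then calibrates one threshold. Its analysis combines the Beta law with the accuracy of that estimate. Its main empirical criterion is the worst-slab coverage \citep{cauchois}, which concerns realized coverage on infinitely many overlapping groups. A single threshold cannot protect these groups when the quantile estimate is poor. The method of \citet{gibbs} protects finitely many overlapping groups, but its exact guarantee concerns the mean coverage, and it solves an optimization problem at each test point. For the realized coverage on overlapping groups, the available results are deviation bounds that grow with the complexity of the family \citep{jung,duchi,bairaktari}.

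We ask whether one predictor can give each group the law it would have had on its own, without losing what the rectifier has learned. Our \textbf{contributions} are the following. All of them concern i.i.d.\ data and a fixed miscoverage level.
\begin{itemize}
\item We give a conversion of online prediction rules into randomized batch predictors. On every group, the realized coverage then lies between two consecutive uniform order statistics, whose rank is the number of covered calibration points (Section~\ref{sec:method} and Theorem~\ref{thm:embed}).
\item We introduce balanced \RCP\ (\BRCP), which uses $2n$ unlabeled covariates to keep all these counts within $\Delta$ of their targets, for every distribution. We have $\Delta=o(\sqrt n)$ for every VC class and for any $o(n/\log^5n)$ groups. On groups of fixed positive mass, this is negligible compared with the width of the Beta law. Under a local condition on the score distribution, \BRCP\ retains the conditional accuracy of the rectifier, up to a constant factor and a remainder that vanishes in both cases (Section~\ref{sec:algo} and Theorem~\ref{thm:main}).
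\item We identify the limit law of the worst-group coverage over a VC class, and hence of the worst-slab coverage in fixed dimension (Theorem~\ref{thm:wsc}).
\item We prove lower bounds for arbitrary procedures. With vanishing conditional error and $\Delta=o(\sqrt n)$, the Beta variance cannot be improved, and finite VC dimension is necessary. For slabs, our trade-off is optimal up to logarithms over the range that we treat (Theorem~\ref{thm:lower} and Corollary~\ref{cor:vc}).
\end{itemize}

\section{Background}

Let $(X_i,Y_i)_{i\le n}$, $n\ge3$, and a test pair $(X,Y)$ be i.i.d.\ from a distribution $P$ on $\mathcal X\times\mathcal Y$. Fix $\alpha\in(0,1)$, and put $p=1-\alpha$ and $b=\min(\alpha,p)$. We write $\nu f=\int f\rmd\nu$, and use $P$ also for the law of $X$. Classes of sets satisfy the usual measurability conditions.

\paragraph{Rectified scores.}
From independent data $\DC_{\rm fit}$, \RCP\ obtains a score $V$, a quantile estimate $\widehat\tau$, and a rectified score $\tilde V(x,y)=f^{-1}_{\widehat\tau(x)}(V(x,y))$. The conditional $p$-quantile of $\tilde V$ should be close to a reference value $\varphi$. We work with
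\[
S(x,y)=\tanh\bigl(\tilde V(x,y)-\varphi\bigr),
\]
although any score with values in $[-1,1]$ is allowed. Given $\DC_{\rm fit}$ and $X=x$, let $F_x$ be the CDF of $S(X,Y)$ and $q(x)$ its lower $p$-quantile. The error of the rectifier is $\eps(x)=F_x(0)-p$, and the oracle set is $\CC^*(x)=\{y:S(x,y)\le q(x)\}$.

\paragraph{The Beta law.}
A predictor $\CC(x,U)$ may use an independent uniform variable $U$ at each test point. Let $\DC$ collect all data and randomness used to build it. For a group $G\subseteq\mathcal X$ with $P(G)>0$, set
\[
c_G=\prob\bigl(Y\in\CC(X,U)\mid X\in G,\DC\bigr),\qquad
N_G=\#\{i:X_i\in G\},\qquad k_G=\lceil p(N_G+1)\rceil .
\]
Let $W_{(j)}$ be the order statistics of $N_G$ variables that are i.i.d.\ uniform on $[0,1]$ given $N_G$. We put $W_{(j)}=0$ for $j\le0$ and $W_{(j)}=1$ for $j>N_G$. If split conformal prediction with continuous scores is calibrated on $G$ alone, then $c_G$ has the law of $W_{(k_G)}$. Given $N_G$, this is $\mathrm{Beta}(k_G,N_G+1-k_G)$ whenever $k_G\le N_G$.

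\begin{definition}\label{def:shift}
A procedure has \emph{rank shift} $\Delta\in\mathbb N$ on a class $\GC$ if, for each $G\in\GC$ with $P(G)>0$, the order statistics can be coupled with the data so that
\[
\prob\bigl(W_{(k_G-\Delta)}\le c_G\le W_{(k_G+\Delta)}\bigr)\ge1-n^{-2}.
\]
\end{definition}

The Beta law spreads over about $\sqrt{N_G}$ ranks, so a shift $\Delta\ll\sqrt{N_G}$ is negligible.

\paragraph{Conditional accuracy.}
A predictor that returns $\mathcal Y$ with probability $p$, and $\varnothing$ otherwise, has perfect coverage and is useless. We therefore also control
\[
\risk=\E\bigl[e(X,U)^2\bigr],\qquad
e(x,u)=\prob\bigl(Y\in\CC(x,u)\triangle\CC^*(x)\mid X=x,\DC\bigr).
\]
For a set $\{y:S(x,y)\le T\}$ and $F_x(q(x))=p$, we have $e=|F_x(T)-p|$. Then $\risk$ is the mean squared conditional coverage error, computed \emph{before} any averaging over $U$.

\section{Sequential Calibration}\label{sec:method}

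\paragraph{Random arrival times.}
Give each calibration pair an independent uniform time $U_i\in[0,1]$. A \emph{sequential rule} is a jointly measurable family of sets $\CC(x,u)$ that depends on the calibration sample only through the triples $(U_i,X_i,Y_i)$ with $U_i<u$. A test point draws its own time $U$ and receives $\CC(X,U)$. Let
\[
J_G=\#\{i:X_i\in G,\ Y_i\in\CC(X_i,U_i)\}.
\]

\paragraph{Why order statistics appear.}
Let $c_G(u)$ be the coverage of $\CC(\cdot,u)$ on $G$. Move one pointer to the right from $0$ at speed $c_G(u)$, and another to the left from $1$ at speed $1-c_G(u)$. They meet at time $1$ at the point $c_G$. When a point of $G$ arrives, place a mark at the left pointer if it is covered, and at the right pointer otherwise. We show that the marks are i.i.d.\ uniform, however the rule adapts to the past. Consequently
\begin{equation}\label{eq:sandwich}
W_{(J_G)}\le c_G\le W_{(J_G+1)} .
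\end{equation}

\paragraph{The balancing problem.}
It remains to make $|J_G-pN_G|$ much smaller than $\sqrt n$ on all groups at once. Even the oracle sets fail to do so, since their counts are binomial. The rule must cancel its own sampling noise, without knowing the future covariates or the functions $F_x$. It must also do so with small changes of the threshold whenever the rectifier is accurate.

\section{Implementation of B-RCP}\label{sec:algo}

\paragraph{Unlabeled covariates.}
We assume that $\DC_{\rm fit}$ contains $2n$ i.i.d.\ covariates from $P$. They may be those used to train the score. Keep one group of $\GC$ for each trace on the first $n$ of them. Let $g=(g_1,\dots,g_M)$ list the indicators of these representatives and their negatives. Let $\mu$ be the empirical measure of the other $n$ covariates.

Let $\Pi(j)$ be the maximal number of traces of $\GC$ on $j$ points. The method has two parameters, an integer $r\ge1$ and a number $\eta\ge0$. Set
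\begin{equation}\label{eq:param}
L=\log\bigl(n\Pi(2n)\bigr),\qquad \theta=c_0b,\qquad K=r/\theta,\qquad \sigma^2=(rL+n\eta)/\theta^2,
\end{equation}
where $c_0\le1/480$ is a sufficiently small absolute constant. Note that $\log M\le L$.

\paragraph{A potential that anticipates future corrections.}
Let $\rho$ be the Huber function, with $\rho(s)=s^2/2$ for $|s|\le2$ and $\rho(s)=2|s|-2$ otherwise. For a probability vector $\pi\in\R^M$, put $h_\pi=(K/\sigma)\sum_j\pi_jg_j$, and let $\pi^0$ be the uniform vector. For a probability measure $\nu$ on $\mathcal X$, $z\in\R^M$ and $\lambda>0$, define
\begin{equation}\label{eq:potential}
\Phi_\nu(z,\lambda)=\max_\pi\Bigl\{\frac{\langle\pi,z\rangle}{\sigma}-\KL(\pi\|\pi^0)-\frac{\lambda}{K}\,\nu\rho(h_\pi)\Bigr\}.
\end{equation}
The vector $z$ records the imbalance of the counts. Without its last term, \eqref{eq:potential} is a soft maximum of these imbalances. The last term discounts the part that the remaining observations can correct cheaply, and its weight decreases as they run out. The maximizer gives the direction in which to move the threshold. The value of the potential sets the size of the move, which therefore grows if the scores respond too weakly.

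\begin{algorithm}[h]
\caption{The \BRCP\ algorithm}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input:} calibration sample, score $S$, level $\alpha$, functions $g$, measure $\mu$, parameters \eqref{eq:param}.
\STATE $\triangleright$ \textbf{Calibration stage}
\STATE Draw the times $U_i$ and relabel the sample so that $0=U_0<U_1<\dots<U_n<U_{n+1}=1$.
\STATE Set $z_0=0$, $\Psi_0=1$, $T_{n+1}=0$, and $\lambda_t=\theta(n-t+1)$.
\FOR{$t=1$ \textbf{to} $n$}
\STATE $h_t\gets h_\pi$, where $\pi$ attains $\Phi_\mu(z_{t-1},\lambda_t)$.
\STATE $T_t\gets-L\Psi_{t-1}h_t$.
\STATE $\xi_t\gets\1\{S(X_t,Y_t)\le T_t(X_t)\}-p$.
\STATE $z_t\gets z_{t-1}+\xi_tg(X_t)$ and $\Psi_t\gets\exp(\Phi_\mu(z_t,\lambda_t)/L)$.
\ENDFOR
\STATE $\triangleright$ \textbf{Test stage}
\STATE Draw a uniform $U$ and find $t$ with $U_{t-1}<U\le U_t$.
\STATE \textbf{Output:} $\CC(x,U)=\{y:S(x,y)\le T_t(x)\}$.
\end{algorithmic}
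\end{algorithm}

\paragraph{Cost.}
Algorithm~\ref{algo} solves $2n$ concave programs in $M$ variables, which we take to be solved exactly. At test time it evaluates one linear combination of $M$ indicators. We have $M\le2|\GC|$ for a finite family, and $M=n^{O(d)}$ for slabs in $\R^d$.

\section{Related Work}

For overlapping groups, \citet{barber} obtain conservative mean coverage by taking the largest of the groupwise conformal thresholds. \citet{gibbs} obtain exact mean coverage on a finite-dimensional class. Realized coverage of quantile regression is bounded by \citet{jung}, \citet{bairaktari} and \citet{duchi}. The last of these is the closest to our problem. Its bound on a group $G$ has order $\sqrt{\alpha(1-\alpha)|\GC|\log n/(nP(G))}$, which exceeds the width of the Beta law by a factor $\sqrt{|\GC|\log n}$. The lower bound of \citet{areces} concerns the worst weight function in a class. It is compatible with our results, since the complexity of $\GC$ reappears when one takes the worst group. Recent analyses of covariate-conditional error include \citet{min} and, for \RCP, \citet{chen}.

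Online methods for group-conditional coverage are developed by \citet{gupta}, \citet{bastani} and \citet{bharti}. The use of a randomly chosen online iterate as a batch predictor is standard, and appears in this context in \citet{gupta}. To obtain a law rather than a deviation bound, we need random iterate weights and an imbalance of smaller order than $\sqrt n$.

Our proofs borrow several ideas. Relation \eqref{eq:sandwich} is a relative of the statistically equivalent blocks of \citet{tukey}, and a fixed-sample analogue of the time change of \citet{meyer}. Online vector balancing achieves imbalance below $\sqrt n$ when signs can be chosen freely \citep{bansal,alweiss}. Here the signs can only be influenced through a threshold, at a cost in accuracy. Potentials that account for the remaining rounds follow \citet{rakhlin}, and we use offset symmetrization as in \citet{liang}. The lower bounds combine the inequality of \citet{chapman} with the Fourier and finite-difference methods of discrepancy theory \citep{cms,matousek}.

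\section{Theoretical Guarantees}

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\alpha$. All proofs are in Appendix~\ref{app}. The first result requires no assumption on the score or on the group.

\begin{theorem}\label{thm:embed}
For every sequential rule, every $P$, and every measurable $G$ with $P(G)>0$, there are variables $W_1,\dots,W_{N_G}$, i.i.d.\ uniform given $N_G$ and $\DC_{\rm fit}$, for which \eqref{eq:sandwich} holds almost surely.
\end{theorem}

The parameters of \BRCP\ describe how well the groups are approximated by a linear space.

\begin{assumption}\label{ass:width}
There is a linear space $E$ of bounded functions, with $\dim E\le r$, such that each $G\in\GC$ admits $\tilde g\in E$ with $|\tilde g|\le1$ and $P(\1_G-\tilde g)^2\le\eta$.
\end{assumption}

For the classes in Corollary~\ref{cor:examples}, \hyp{ass:width} holds for all $P$ with known $r$ and $\eta$. The next assumption is not needed for coverage.

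\begin{assumption}\label{ass:density}
There is $D\ge1$ such that, almost surely, for $P$-almost every $x$ and all $s\in\R$,
\[
D^{-1}\min\{|s-q(x)|,1\}\le|F_x(s)-p|\le D|s-q(x)|.
\]
\end{assumption}

It holds if the conditional densities are bounded above and below on a neighborhood of $q(x)$ of fixed radius. No smoothness in $x$ is required, and the algorithm does not use $D$.

\begin{theorem}\label{thm:main}
Assume \hyp{ass:width}. For every score, \BRCP\ has rank shift
\begin{equation}\label{eq:shift}
\Delta=\bigl\lceil CL^2\sqrt{rL+n\eta}\,\bigr\rceil
\end{equation}
on $\GC$. In particular, for every $G\in\GC$ with $P(G)>0$,
\begin{equation}\label{eq:kolm}
\sup_s\bigl|\prob(c_G\le s)-\prob(W_{(k_G)}\le s)\bigr|\le\frac{C\Delta}{\sqrt{nP(G)}},
\qquad |\E c_G-p|\le\frac{\Delta+2}{nP(G)} .
\end{equation}
If \hyp{ass:density} also holds, then
\begin{equation}\label{eq:risk}
\risk\le C_{\alpha,D}\Bigl(\E\,\eps(X)^2+\frac{rL^2}{n}\Bigr).
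\end{equation}
\end{theorem}

\begin{corollary}\label{cor:examples}
The following shifts are attained for every $P$ and every score.
\begin{enumerate}
\item[(i)] For a finite family, $r=|\GC|$ and $\eta=0$ give $\Delta\le C\sqrt{|\GC|}\,\log^{5/2}(n|\GC|)$.
\item[(ii)] For a class of VC dimension $v\ge1$, $r=\lceil\sqrt n\rceil$ and $\eta=C_vr^{-1/v}$ give $\Delta\le C_{\alpha,v}\,n^{1/2-1/(4v)}\log^{5/2}n$.
\item[(iii)] For the slabs $\{x\in\R^d:s\le\langle u,x\rangle\le s'\}$, any $r\le n^{d/(d+1)}$ and $\eta=C_dr^{-1/d}$ give $\Delta\le C_{\alpha,d}\sqrt n\,r^{-1/(2d)}\log^{5/2}n$.
\end{enumerate}
\end{corollary}

\paragraph{Marginal validity.}
The finite-sample marginal guarantee of \RCP\ can be kept by a quota. Put $k=\lceil p(n+1)\rceil$. Once $k$ calibration points have been covered, replace the remaining sets with index $t\le n$ by $\varnothing$. If $n-k$ points are missed first, replace them by $\mathcal Y$. The internal updates of Algorithm~\ref{algo} are unchanged.

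\begin{proposition}\label{prop:marginal}
Assume \hyp{ass:width}, $\mathcal X\in\GC$ and $\alpha\ge1/(n+1)$. With the quota, the marginal coverage lies in $[p,p+2/(n+1)]$. Theorem~\ref{thm:main} remains true, with an additional term $C\Delta/n$ in \eqref{eq:risk}.
\end{proposition}

\paragraph{Worst-slab coverage.}
Definition~\ref{def:shift} treats one group at a time. Balancing the pairwise intersections determines the joint law as well.

\begin{theorem}\label{thm:wsc}
Let $\GC$ be a VC class. Run \BRCP\ on $\{G\cap G':G,G'\in\GC\}$, tuned as in Corollary~\ref{cor:examples}(ii). Fix the law of $X$. For any score and any law of $Y$ given $X$, both possibly varying with $n$,
\[
\Bigl(\sqrt{n/(p\alpha)}\;P(G)(c_G-p)\Bigr)_{G\in\GC}\ \rightsquigarrow\ \mathbb B\quad\text{in }\ell^\infty(\GC),
\]
where $\mathbb B$ is the centered Gaussian process with covariance $P(G\cap G')$. Hence, if some group has mass at least $\gamma>0$,
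\[
\sqrt{n/(p\alpha)}\Bigl(\inf_{P(G)\ge\gamma}c_G-p\Bigr)\ \rightsquigarrow\ \inf_{P(G)\ge\gamma}\frac{\mathbb B(G)}{P(G)} .
\]
\end{theorem}

For slabs, the infimum on the left is the population worst-slab coverage. Its limit law does not depend on the response, the base predictor or the rectifier.

\paragraph{Lower bounds.}
We now fix the score. A \emph{procedure} may return arbitrary randomized sets. It sees $n$ labeled pairs and may know the law of $X$.

\begin{theorem}\label{thm:lower}
Suppose that a procedure has rank shift $\Delta$ on $\GC$ for every $P$. Let $P_0$ satisfy \hyp{ass:density}, and compute $\risk$ and variances under $P_0$.
\begin{enumerate}
\item[(i)] If $\Delta=o(\sqrt n)$ and $\risk\to0$ as $n\to\infty$, then $\liminf_n nP_0(G)\operatorname{Var}(c_G)\ge p\alpha$ for every $G\in\GC$ of positive mass.
\item[(ii)] Let $X$ be uniform on $\{-1,1\}^d$, and let $\GC$ contain the $2d$ groups $\{x_j=\pm1\}$. If $\Delta+2\le p\alpha\sqrt n/4$, then $\risk\ge c\min(d/n,1)$.
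\item[(iii)] Let $\GC$ be the slabs of $\R^d$, and let $X$ have a bounded density supported in the unit ball. There is $c'>0$, depending only on $\alpha$, $d$ and the density bound, such that for $1\le r\le c'n$,
\[
\risk\le r/n\quad\Longrightarrow\quad\Delta+2\ge c'\sqrt n\,r^{-1/(2d)} .
\]
\end{enumerate}
These conclusions also hold if the rank shift is replaced by the weaker requirement on $\E c_G$ in \eqref{eq:kolm}.
\end{theorem}

The bound in (i) is the asymptotic variance of the Beta law, so an accurate procedure with nearly unbiased coverage cannot have smaller variance. Part (ii) matches the remainder $|\GC|L^2/n$ in \eqref{eq:risk}, and part (iii) matches Corollary~\ref{cor:examples}(iii), both up to logarithms. We also obtain a characterization.

\begin{corollary}\label{cor:vc}
Let $\mathcal Y=[-1,1]$, $S(x,y)=y$ and $D\ge1/b$. A class $\GC$ has finite VC dimension if and only if some sequence of procedures has a rank shift $\Delta_n=o(\sqrt n)$ for all $P$, and has $\risk\to0$ uniformly over the distributions that satisfy \hyp{ass:density} with $\eps=0$.
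\end{corollary}

\section{Conclusion}

To first order, overlap does not change the coverage law that can be guaranteed on an individual group. For any VC class, a predictor fitted once gives each group of fixed mass asymptotically its own Beta law. Under \hyp{ass:density}, it also preserves the accuracy of a rectified score.

The construction has limitations. It randomizes at test time, and it returns $\mathcal Y$ or $\varnothing$ when a threshold leaves $[-1,1]$. Under \hyp{ass:density}, this has probability at most $\risk/b^2$. The Beta approximation is informative only for groups with many more than $\Delta^2$ calibration points. For slabs, both the gain and the fitting cost restrict the method to low dimension. We have not optimized the logarithms, and we report no experiments.

\appendix
\section{Proofs}\label{app}

Put $\delta=n^{-2}/6$. We use three standard results.

\emph{Relative deviations} \citep[Theorem~5.1]{bbl}. Let $P_n$ be the empirical measure of $n$ i.i.d.\ points, and let a class $\mathcal B$ have at most $m$ traces on any $2n$ points. With probability at least $1-\delta$, all $B\in\mathcal B$ satisfy
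\begin{equation}\label{eq:rel}
P(B)\le2P_n(B)+\frac{C\log(m/\delta)}n,\qquad P_n(B)\le2P(B)+\frac{C\log(m/\delta)}n .
\end{equation}

\emph{Contraction} \citep[proof of Theorem~4.12]{lt}. Let $\zeta$ be a random sign, $\mathcal T\subset\R^2$ a bounded set, and $f$ a $1$-Lipschitz function with $f(0)=0$. Then $\E\exp\sup_{t\in\mathcal T}(t_1+\zeta f(t_2))\le\E\exp\sup_{t\in\mathcal T}(t_1+\zeta t_2)$.

\emph{Packing} (\citealp{haussler}; \citealp[Lemma~5.14]{matousek}). For every $P$ and $a\in(0,1]$, a class of VC dimension $v$ has an $a$-cover of size at most $C_va^{-v}$ in the distance $P(G\triangle G')$. The halfspaces of $\R^d$ have one of size at most $C_da^{-d}$.

\subsection{Proof of Theorem~\ref{thm:embed}}

We use the original, unsorted indices. Condition on $\DC_{\rm fit}$, on the set of indices with $X_i\in G$, and on all triples outside $G$. The remaining $N_G$ triples are i.i.d. Their times are uniform, and their pairs are independent of the times with law $P(\cdot\mid X\in G)$.

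We prove a more general claim by induction on the number $N$ of triples. Let the times be uniform on $(u_0,1)$, and let $[l,l']$ be an interval of length $1-u_0$. For any sequential rule, put
\[
l_u=l+\int_{u_0}^uc_G(s)\rmd s,\qquad l'_u=l'-\int_{u_0}^u(1-c_G(s))\rmd s .
\]
Set $W_i=l_{U_i}$ if point $i$ is covered, and $W_i=l'_{U_i}$ otherwise. The claim is that the $W_i$ are i.i.d.\ uniform on $[l,l']$. It is empty for $N=0$.

First suppose that the rule ignores the triples. Since $l_1=l'_1$, a change of variables gives, for bounded $f$ and $u_1\ge u_0$,
\[
\int_{u_1}^1\bigl[f(l_u)c_G(u)+f(l'_u)(1-c_G(u))\bigr]\rmd u=\int_{l_{u_1}}^{l'_{u_1}}f(w)\rmd w .
\]
Thus $W_i$, given $U_i>u_1$, is uniform on $[l_{u_1},l'_{u_1}]$. Taking $u_1=u_0$ proves the claim for such a rule.

For a general rule, consider also the rule that always acts as if no triple of $G$ had arrived, and call its marks $W_i^0$. The two rules agree up to and including the first arrival. Condition on the index $i_1$, the time $u_1$ and the pair of this arrival. Then $W_{i_1}=W^0_{i_1}$, and the other triples are i.i.d.\ with times uniform on $(u_1,1)$. By the previous paragraph, $(W_i^0)_{i\ne i_1}$ are i.i.d.\ uniform on $[l_{u_1},l'_{u_1}]$. By induction, so are $(W_i)_{i\ne i_1}$. Hence $W$ and $W^0$ have the same law, which proves the claim.

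Finally take $u_0=0$ and $[l,l']=[0,1]$, so that $l_1=l'_1=c_G$. The $J_G$ covered points have marks at most $c_G$, and the others have marks at least $c_G$. This gives \eqref{eq:sandwich}. \qed

\subsection{One step of the potential}

Condition on the first $n$ unlabeled covariates, so that $g$ is fixed. By \hyp{ass:width}, we can write $g_j=\tilde g_j+e_j$ with $\tilde g_j\in E$, $|e_j|\le2$ and $Pe_j^2\le\eta$. From \eqref{eq:param} and $|h_\pi|\le K/\sigma$,
\begin{equation}\label{eq:small}
\max\Bigl(\frac1K,\frac1\sigma,\frac K{\sigma^2}\Bigr)\le\theta,\qquad
\frac{K^2}{\sigma^2}\le\frac rL,\qquad
\frac{h_\pi^2}{K^2}\le\frac{2\theta\rho(h_\pi)}K .
\end{equation}
The last bound uses $h^2=2\rho(h)$ for $|h|\le2$, and $|h|\le\rho(h)$ otherwise.

Let $\pi$ attain $\Phi_\nu(z,\lambda)$, write $h=h_\pi$, and define the remainder
\[
\ell(x)=\sup_{|\xi|\le1}\bigl\{\Phi_\nu(z+\xi g(x),\lambda)-\Phi_\nu(z,\lambda)-\xi h(x)/K\bigr\}\ge0 .
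\]
Using $\pi$ as a candidate in $\Phi_\nu(z,\lambda')$ gives, for all $\lambda'>0$ and $|\xi|\le1$,
\begin{equation}\label{eq:step}
\Phi_\nu(z+\xi g(x),\lambda)-\Phi_\nu(z,\lambda')\le\frac{\lambda'-\lambda}K\,\nu\rho(h)+\frac{\xi h(x)}K+\ell(x).
\end{equation}
We call a finite sum of squares of elements of $E$ a \emph{quadratic form}.

\begin{lemma}\label{lem:step}
We have $\ell\le1/(2\sigma^2)$. Suppose further that $\lambda\le n$, that $n\max_j\nu e_j^2\le\sigma^2/4$, and that $|h|\le1$ holds $\nu$-almost everywhere on a set $A$. Then there is an increasing limit $Q$ of quadratic forms such that, on all of $\mathcal X$,
\[
\sigma^2\ell\le\min(Q,1)+2\sum_j\pi_je_j^2,\qquad\text{and}\qquad
\nu(\1_AQ)\le\frac{\sigma^2r}{\lambda K}+2\max_j\nu e_j^2 .
\]
\end{lemma}

\begin{proof}
The entropy term makes $\pi$ an interior point of the simplex. Let $\pi'$ attain $\Phi_\nu(z+\xi g(x),\lambda)$, and put $f=\langle\pi'-\pi,g\rangle/\sigma$. By stationarity at $\pi$, the expression in the definition of $\ell$ equals
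\[
R=\xi f(x)-\KL(\pi'\|\pi)-\frac\lambda K\,\nu\bigl[\rho(h+Kf)-\rho(h)-\rho'(h)Kf\bigr].
\]
The bracket is nonnegative, and $R\ge0$ because $\pi$ is also a candidate. With $a=\|\pi'-\pi\|_1$, Pinsker's inequality gives $0\le R\le a/\sigma-a^2/2$. Hence $R\le1/(2\sigma^2)$ and $a\le2/\sigma$. It follows that $|Kf|\le2K/\sigma^2\le1$, so the bracket equals $K^2f^2/2$ almost everywhere on $A$. Therefore
\begin{equation}\label{eq:R}
R\le\xi f(x)-\KL(\pi'\|\pi)-\tfrac12\lambda K\,\nu(\1_Af^2).
\end{equation}

Let $\Lambda(x)=\sup\{\phi(x)^2:\phi\in E,\ \nu(\1_A\phi^2)\le1\}\in[0,\infty]$. If $\mathbf v$ is a basis of $E$ and $\Sigma=\nu(\1_A\mathbf v\mathbf v^\top)$, then $\Lambda$ is the increasing limit of $\mathbf v^\top(\Sigma+sI)^{-1}\mathbf v$ as $s\downarrow0$. Taking traces gives $\nu(\1_A\Lambda)\le r$. Let $\hat e_j\in E$ be an orthogonal projection of $e_j$ on $E$ in $L^2(\1_A\nu)$, and set
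\[
Q=\frac{\sigma^2\Lambda}{\lambda K}+2\sum_j\pi_j\hat e_j^2 .
\]
Since $\nu(\1_A\hat e_j^2)\le\nu e_j^2$, the bound on $\nu(\1_AQ)$ follows.

If $Q(x)\ge1$, the pointwise bound follows from $\ell\le1/(2\sigma^2)$. Suppose that $Q(x)<1$. Then $\Lambda(x)\le n$, so $\hat e_j(x)^2\le n\,\nu e_j^2\le\sigma^2/4$. The numbers $w_j=\xi(e_j-\hat e_j)(x)/\sigma$ therefore lie in $[-1,1]$. Write $f=f_1+f_2$ with $f_2=\sum_j(\pi'_j-\pi_j)(e_j-\hat e_j)/\sigma$. Then $f_1\in E$ and $f_2$ is orthogonal to $E$, so
\[
\xi f_1(x)-\tfrac12\lambda K\,\nu(\1_Af^2)\le\sqrt{\Lambda(x)\,\nu(\1_Af_1^2)}-\tfrac12\lambda K\,\nu(\1_Af_1^2)\le\frac{\Lambda(x)}{2\lambda K}.
\]
The variational formula for relative entropy, with $\exp(s)\le1+s+s^2$ on $[-1,1]$, gives
\[
\xi f_2(x)-\KL(\pi'\|\pi)\le\log\sum_j\pi_j\exp(w_j)-\sum_j\pi_jw_j\le\sum_j\pi_jw_j^2\le\frac2{\sigma^2}\sum_j\pi_j(e_j^2+\hat e_j^2)(x).
\]
Adding these two bounds in \eqref{eq:R} completes the proof.
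\end{proof}

\subsection{The unlabeled sample}

The algorithm uses $\mu$, whereas new points come from $P$. The next lemma compares the two, uniformly over all states that the algorithm can reach.

\begin{lemma}\label{lem:pool}
With probability at least $1-3\delta$, the following holds for all $z$ and all $\lambda\in(0,n]$. The functions $h$ and $\ell$ associated with $\Phi_\mu(z,\lambda)$ satisfy
\begin{align}
\mu\rho(h)&\le2P\rho(h)+CKL/n,\label{eq:poolA}\\
P\ell&\le\frac{8r}{\lambda K}+\frac Cn+\frac{4\theta}KP\rho(h),\label{eq:poolB}
\end{align}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $X'_1,\dots,X'_n$ be the points of $\mu$.

\emph{Proof of \eqref{eq:poolA}.} Put $Z=n\sup_\pi\{\mu\rho(h_\pi)-2P\rho(h_\pi)\}$, and let $\zeta_i$ be independent random signs. We symmetrize, and then apply contraction to $\rho/2$, one coordinate at a time:
\[
\E\exp\frac Z{4K}
\le\E\exp\sup_\pi\frac{2\sum_i\zeta_i\rho(h_\pi(X'_i))-nP\rho(h_\pi)}{4K}
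\le\E\exp\sup_\pi\frac{4\sum_i\zeta_ih_\pi(X'_i)-nP\rho(h_\pi)}{4K}.
\]
Let $\Phi_i=\Phi_P\bigl(\sum_{j\le i}\zeta_jg(X'_j),(n+i)/8\bigr)$, so that $\Phi_0=0$. Since $\KL(\pi\|\pi^0)\le\log M$, the last expectation is at most $M\,\E\exp\Phi_n$.

By \eqref{eq:step}, $\Phi_i-\Phi_{i-1}\le-P\rho(h)/(8K)+y$ with $y=\zeta_ih(X'_i)/K+\ell(X'_i)$. Here $h$ and $\ell$ are associated with $\Phi_P$ and depend only on the first $i-1$ points and signs. Lemma~\ref{lem:step} applies with $\nu=P$ and $A=\{|h|\le1\}$, and gives
\[
P\ell\le\frac{8r}{nK}+\frac{4\eta}{\sigma^2}+\frac{P(|h|>1)}{2\sigma^2}\le\frac{12}n+\frac\theta KP\rho(h).
\]
We have $|y|\le1$, so by \eqref{eq:small} the conditional expectation of $\exp y$ is at most
\[
1+P\ell+2P\ell^2+\frac{2Ph^2}{K^2}\le1+\frac{24}n+\frac{6\theta}KP\rho(h).
\]
Since $6\theta\le1/8$, we obtain $\E\exp\Phi_n\le\exp(24)$. Markov's inequality yields $Z\le CKL$ with probability at least $1-\delta$.

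\emph{Proof of \eqref{eq:poolB}.} Bernstein's inequality and a union bound give $\max_j\mu e_j^2\le2\eta+CL/n$ with probability at least $1-\delta$. For $c_0$ small enough, this implies $n\max_j\mu e_j^2\le\sigma^2/4$.

We next replace $\{|h|\le1\}$ by a set from a small fixed family, using Maurey's sampling argument. Let $m=\lceil32(K/\sigma)^2\log(8n)\rceil$, which is at most $Cr$ by \eqref{eq:small}. Let $\mathcal H$ consist of the at most $M^m$ functions $(K/\sigma)m^{-1}(g_{j_1}+\dots+g_{j_m})$. If the indices are drawn independently from $\pi$, Hoeffding's inequality shows that the resulting $h'$ has $|h'(x)-h_\pi(x)|>1/4$ with probability at most $1/(4n)$, for each $x$. Hence some $h'\in\mathcal H$ satisfies $(P+\mu)(|h'-h_\pi|>1/4)\le1/(2n)$. This exceptional set contains no atom of $\mu$. For $A=\{|h'|\le3/4\}$, it follows that
\begin{equation}\label{eq:A}
|h_\pi|\le1\quad\mu\text{-almost everywhere on }A,\qquad P(A^c)\le P(|h_\pi|>1/2)+1/n\le8P\rho(h_\pi)+1/n .
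\end{equation}

Consider the sets $A\cap\{\phi^2>s\}$ with $h'\in\mathcal H$, $\phi\in E$ and $s>0$. They have at most $M^m(2n+1)^{2r+2}\le\exp(CrL)$ traces on $2n$ points. Apply \eqref{eq:rel} and integrate over $s\in(0,1)$. With probability at least $1-\delta$, all such $A$ and $\phi$ satisfy
\[
P[\1_A\min(\phi^2,1)]\le2\mu(\1_A\phi^2)+CrL/n .
\]
This extends to quadratic forms at no cost in dimension. Given $Q=\sum_i\phi_i^2$, take $\phi=\sum_ia_i\phi_i$ with independent standard Gaussian $a_i$. Then $\phi(x)\sim\mathcal N(0,Q(x))$, so $\E\min(\phi(x)^2,1)\ge\min(Q(x),1)/4$. Averaging over $\phi$ gives
\[
P[\1_A\min(Q,1)]\le8\mu(\1_AQ)+CrL/n,
\]
and this inequality passes to increasing limits. Lemma~\ref{lem:step} with $\nu=\mu$ now yields
\[
P(\1_A\ell)\le\frac{8r}{\lambda K}+\frac{C(\eta+rL/n)}{\sigma^2}\le\frac{8r}{\lambda K}+\frac Cn .
\]
On $A^c$, use $\ell\le1/(2\sigma^2)\le\theta/(2K)$ together with \eqref{eq:A}.
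\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on $\DC_{\rm fit}$, on the event of Lemma~\ref{lem:pool}. The relabeled pairs are i.i.d.\ and independent of the sorted times. Let $\E_{t-1}$ denote expectation given the first $t-1$ pairs. The list $g$ is closed under negation, so the candidate $\pi^0$ shows that $\Psi_t\ge1$.

\paragraph{A drift inequality.}
By \eqref{eq:step}, $\Psi_t\le\Psi_{t-1}\exp(y_t/L)$, where
\[
y_t=\frac\theta K\mu\rho(h_t)+\frac{\xi_th_t(X_t)}K+\ell_t(X_t).
\]
The three terms have absolute values summing to at most $1$. Thus $\exp(y_t/L)\le1+(y_t+y_t^2)/L$, and \eqref{eq:small} gives
\[
y_t^2\le3\Bigl(\frac\theta K\mu\rho(h_t)+\frac{2\theta}K\rho(h_t(X_t))+\ell_t(X_t)\Bigr).
\]
Since $r/(\lambda_tK)=1/(n-t+1)$, Lemma~\ref{lem:pool} implies
\[
\E_{t-1}[y_t+y_t^2]\le\frac1K\E_{t-1}\bigl[\xi_th_t(X_t)+30\theta\rho(h_t(X_t))\bigr]+L\beta_t,
\qquad\beta_t=\frac C{L(n-t+1)}+\frac Cn .
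\]
Note that $\prod_{t\le n}(1+\beta_t)\le C$. Put $\kappa=L\Psi_{t-1}\ge L$, so that $T_t=-\kappa h_t$. We have $\rho(s)\le\min(s^2/2,2|s|)$ and $60\theta\le b/8$. Hence
\[
30\theta\kappa\rho(h_t)\le\Gamma(T_t),\qquad\Gamma(T):=\min\Bigl(\frac{T^2}{2L},\frac{b|T|}8\Bigr).
\]
Combining these bounds gives
\begin{equation}\label{eq:drift}
KL^2\bigl(\E_{t-1}\Psi_t-(1+\beta_t)\Psi_{t-1}\bigr)\le\E_{t-1}\bigl[-\xi_tT_t(X_t)+\Gamma(T_t(X_t))\bigr].
\end{equation}

\paragraph{Balance for every distribution.}
Write $T=T_t(X_t)$. If $|T|>1$, then $\xi_tT\ge b|T|$, because the score lies in $[-1,1]$. The right side of \eqref{eq:drift} is therefore at most $2$, and $\E\Psi_t\le Cn$ for all $t$. By Markov's inequality and a union bound, $\max_t\Phi_\mu(z_t,\lambda_t)\le CL^2$ with probability at least $1-\delta$. Using the vertices of the simplex as candidates in \eqref{eq:potential}, we get
\begin{equation}\label{eq:path}
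\|z_t\|_\infty\le\sigma\bigl(\Phi_\mu(z_t,\lambda_t)+\log M\bigr)+2\lambda_t\le C\sigma L^2+2\theta(n-t+1).
\end{equation}

Let $G'$ be the representative of $G\in\GC$. The set $G\triangle G'$ contains none of the first $n$ unlabeled points. Apply \eqref{eq:rel} to the symmetric differences, first on these points and then on the calibration sample. With probability at least $1-2\delta$, each $G\triangle G'$ contains at most $CL$ calibration points. Together with \eqref{eq:path} at $t=n$, this shows that, with overall probability at least $1-6\delta=1-n^{-2}$,
\begin{equation}\label{eq:balance}
\sup_{G\in\GC}|J_G-pN_G|\le C\sigma L^2 .
\end{equation}
Algorithm~\ref{algo} defines a sequential rule, and $|k_G-pN_G|\le2$. Theorem~\ref{thm:embed} now gives the shift \eqref{eq:shift}.

\paragraph{Consequences of the shift.}
Write $N=N_G$ and $k=k_G$. We use $\E[1/(N+1)]\le1/(nP(G))$, which holds because $N$ is binomial. The conditional means of $W_{(k\pm\Delta)}$ are within $(\Delta+1)/(N+1)$ of $p$. This proves the second bound in \eqref{eq:kolm}, for any procedure with shift $\Delta$.

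The difference of CDFs in \eqref{eq:kolm} is at most $n^{-2}+\prob(k-\Delta\le\mathrm{Bin}(N,s)<k+\Delta)$. If $\Delta+2\le bN/2$, each integer in this range lies in $[bN/2,(1-b/2)N]$. By Stirling's formula, it then has probability at most $C/\sqrt{N+1}$, uniformly in $s$. Thus the conditional probability of the range is at most $C\Delta/\sqrt{N+1}$. If $\Delta+2>bN/2$, the same bound is trivial. Jensen's inequality gives the first bound in \eqref{eq:kolm}.

\paragraph{Accuracy.}
Assume \hyp{ass:density}. We may suppose that $L\ge12D$, since otherwise $n\le\exp(12D)$ and \eqref{eq:risk} is trivial. Fix $x$, and write $T=T_t(x)$, $q=q(x)$, $u=|F_x(T)-p|$ and $a=|T-q|u$. By \hyp{ass:density} and $|q|\le1$, we have $u^2\le Da$ and $|q|\le D|\eps(x)|$. Hence
\[
\E_{t-1}[\xi_tT\mid X_t=x]=T(F_x(T)-p)\ge a-|q|u\ge\tfrac34a-Dq^2 .
\]
If $|T|\ge2$, then $a\ge b|T|/2$, so $\Gamma(T)\le a/4$. If $|T|<2$, then $(T-q)^2\le3Da$, so $\Gamma(T)\le(3Da+q^2)/L\le a/4+q^2$. The right side of \eqref{eq:drift} is therefore at most
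\[
-\frac1{2D}\int(F_x(T_t(x))-p)^2\,P(\mathrm dx)+2D^3P\eps^2 .
\]
Divide \eqref{eq:drift} by $\prod_{s\le t}(1+\beta_s)\in[1,C]$, take expectations, and sum over $t$. The left side telescopes to at least $-KL^2$. Thus
\[
\sum_{t\le n}\E(F_X(T_t(X))-p)^2\le CD\bigl(KL^2+nD^3P\eps^2\bigr).
\]
The index selected by $U$ is uniform on $\{1,\dots,n+1\}$ and independent of the thresholds. The last index contributes at most $1/(n+1)$ to $\risk$, and the failure of Lemma~\ref{lem:pool} contributes at most $3\delta$. Averaging over $\DC_{\rm fit}$ proves \eqref{eq:risk}. \qed

\subsection{Proofs of Corollary~\ref{cor:examples} and Proposition~\ref{prop:marginal}}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For (i), let $E$ be the span of the indicators. For (ii), let $E$ be the span of a cover with at most $r$ elements, given by the packing bound. For (iii), use a cover of the halfspaces. A slab indicator is a difference of two halfspace indicators, and the difference of their approximations is bounded by $1$. Whenever $\eta\ge1$, we can take $\tilde g=0$. In (ii) and (iii), Sauer's lemma gives $L=O(\log n)$, and the choices of $r$ give $r=O(n\eta)$. Substitute in \eqref{eq:shift}.
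\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:marginal}]
The modified rule is sequential and covers exactly $k$ calibration points. Theorem~\ref{thm:embed} gives $W_{(k)}\le c_{\mathcal X}\le W_{(k+1)}$, and taking expectations proves the marginal bounds.

The quota changes exactly $|J_{\mathcal X}-k|$ coverage indicators, where $J_{\mathcal X}$ is the unmodified count. Hence \eqref{eq:balance} persists with a larger constant. If a quota is reached with $s$ rounds remaining, then $|\sum_{t\le n-s}\xi_t|\ge bs-2$. On the events used above, \eqref{eq:path} bounds this sum by $C\sigma L^2+2\theta(s+1)$. Since $2\theta\le b/2$, we get $s\le C\Delta$. The replaced sets therefore add at most $C\Delta/n$ to $\risk$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wsc}}

Represent the spacings as $U_t-U_{t-1}=\omega_t/\Omega$, where $\omega_1,\dots,\omega_{n+1}$ are independent standard exponentials with sum $\Omega$. Let $m_t(G)=\int_G(F_x(T_t(x))-p)\,P(\mathrm dx)$. Then
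\[
\Omega\,P(G)(c_G-p)=\mathbb M_n(G)+(J_G-pN_G)+\omega_{n+1}m_{n+1}(G),\qquad
\mathbb M_n(G)=\sum_{t\le n}\bigl[\omega_tm_t(G)-\xi_t\1_G(X_t)\bigr].
\]
The last two terms of the identity are $o_{\prob}(\sqrt n)$ uniformly in $G$, by \eqref{eq:balance}. Also $\Omega/n\to1$ in probability. It suffices to treat $\mathbb M_n/\sqrt n$.

\emph{Finite-dimensional laws.} The summands of $\mathbb M_n$ are martingale differences with bounded conditional fourth moments. Since $\operatorname{Var}\omega_t=1$ and $\xi_t^2=p\alpha+(\alpha-p)\xi_t$, their conditional covariance at $G,G'$ is
\[
\E_{t-1}[\xi_t^2\1_{G\cap G'}(X_t)]=p\alpha P(G\cap G')+(\alpha-p)\,m_t(G\cap G').
\]
The sum $\sum_{t\le n}m_t(G\cap G')$ differs from $J_{G\cap G'}-pN_{G\cap G'}$ by a martingale with bounded increments. It is therefore $o_{\prob}(n)$, by \eqref{eq:balance}. The martingale central limit theorem gives the finite-dimensional laws of $\sqrt{p\alpha}\,\mathbb B$.

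\emph{Tightness.} For $j\ge2$, the summands of $\mathbb M_n(G)-\mathbb M_n(G')$ have conditional absolute $j$th moments at most $j!\,C^jP(G\triangle G')$. Take $2^{-j}$-covers of $\GC$, whose logarithmic sizes are $O(j)$, and link each element to a nearest element of the previous cover. By Bernstein's inequality for martingales, the expected largest increment over the links at level $j$ is $O(\sqrt{nj2^{-j}}+j)$. Summing over $j_0<j\le j_1=\lceil\frac34\log_2n\rceil$ gives $O(\sqrt{nj_02^{-j_0}}+\log^2n)$. Below the last level,
\[
|\mathbb M_n(G)-\mathbb M_n(G')|\le\Omega\,P(G\triangle G')+\#\{t:X_t\in G\triangle G'\}=O_{\prob}(n^{1/4}),
\]
uniformly over $P(G\triangle G')\le2^{-j_1}$, by \eqref{eq:rel}. Thus $\mathbb M_n/\sqrt n$ is uniformly approximated by its values on a finite cover, with an error that vanishes as $n\to\infty$ and then $j_0\to\infty$. This gives asymptotic tightness. The second assertion follows by continuous mapping. \qed

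\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:vc}}

We use only that $P(G)|\E c_G-p|\le B:=(\Delta+2)/n$ for all $P$ and all $G\in\GC$.

\paragraph{A change of measure.}
Let $h$ be a linear combination of group indicators, with $|h|\le1$ and with coefficients of absolute sum at most $a$. Put $v=P_0h^2$. For $t\in(0,1]$, define
\[
\frac{\mathrm dP_t}{\mathrm dP_0}(x,y)=1+t\,h(x)\bigl(\1\{y\in\CC^*(x)\}-p\bigr).
\]
This preserves the law of $X$. The likelihood ratio of the sample has second moment $1+\chi^2\le\exp(nt^2p\alpha v)$ under $P_0$.

For a fitted predictor, let $c(x)$ be its conditional coverage under $P_0$, averaged over $U$. Let $\bar e(x)=\int_0^1e(x,u)\rmd u$,\ also computed under $P_0$. Then $|c-p|\le\bar e$. Put $e_*(x)=(\E_0\bar e(x)^2)^{1/2}$, so that $P_0e_*^2\le\risk$, and let $Z_h=P_0[h(c-p)]$.

Under $P_t$, the same predictor has conditional coverage $c(x)+th(x)(p\alpha+\vartheta(x))$ with $|\vartheta|\le\bar e$. Indeed, $\vartheta$ vanishes for the oracle set, and the two sets differ on conditional mass $\bar e$. The guarantee under $P_t$ and the Cauchy--Schwarz inequality now give
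\begin{equation}\label{eq:cr}
t\,p\alpha v\le aB+|\E_tZ_h|+t\sqrt{1+\chi^2}\;P_0[h^2e_*].
\end{equation}
Here $\E_t$ denotes expectation under $P_t$. The guarantee under $P_0$ gives $|\E_0Z_h|\le aB$. Hence
\begin{equation}\label{eq:cs}
|\E_tZ_h|\le\min\Bigl\{aB+\chi\sqrt{\operatorname{Var}Z_h},\ \sqrt{(1+\chi^2)\E_0Z_h^2}\Bigr\}.
\end{equation}

\paragraph{Part (i).}
Take $h=\1_G$, so that $v=P_0(G)$ and $Z_h=v(c_G-p)$. For fixed $s>0$, let $t=s/\sqrt{np\alpha v}$. Multiply \eqref{eq:cr} by $\sqrt n$, use the first bound in \eqref{eq:cs}, and let $n\to\infty$. This gives
\[
\liminf_n\,nv\operatorname{Var}(c_G)\ge p\alpha\,\frac{s^2}{\exp(s^2)-1}.
\]
Now let $s\downarrow0$.

\paragraph{Part (ii).}
The coordinate functions are orthonormal. By Bessel's inequality, one of them, $h(x)=x_j$, has $\E_0Z_h^2\le\risk/d$. With $a=2$, $v=1$ and $t=n^{-1/2}$, \eqref{eq:cr} and \eqref{eq:cs} give
\[
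p\alpha\le2B\sqrt n+C\sqrt{n\risk/d}+C\sqrt\risk .
\]
The first term is at most $p\alpha/2$, which proves the claim.

\paragraph{Part (iii).}
Constants may now depend on $d$ and on the density bound. Let
\[
\psi=2^{-d}\sum_{j=0}^d(-1)^j\binom dj\1_{[j,j+1)} .
\]
Its Fourier transform satisfies $|\hat\psi(\tau)|^2\le|\sin(\tau/2)|^{2d}\le|\tau|^{d-1}$. For $w\in[1/n,1]$, a unit vector $u$ and $s\in\R$, put $h_{u,s}(x)=\psi((\langle u,x\rangle-s)/w)$. Almost everywhere, this is a combination of slab indicators with $a=1$. It has $v\le Cw$, and it vanishes on the unit ball unless $s\in[-d-2,1]$. Choose $t=(nw)^{-1/2}$, so that $\chi^2\le C$.

Let $f$ be the product of $c-p$ and the density of $X$. Then $\E_0\|f\|_2^2\le C\risk$. The Fourier transform of $s\mapsto Z_{h_{u,s}}$ has modulus $w|\hat\psi(w\tau)||\hat f(\tau u)|$. With $\mathrm du$ the uniform measure on the sphere, Plancherel's theorem and polar coordinates give
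\[
\iint Z_{h_{u,s}}^2\rmd s\rmd u\le Cw^{d+1}\iint|\hat f(\tau u)|^2|\tau|^{d-1}\rmd\tau\rmd u\le Cw^{d+1}\|f\|_2^2 .
\]
Moreover, $\int h_{u,s}(x)^2\rmd s=w\|\psi\|_2^2$ for every $x$. Integrate \eqref{eq:cr} over $u$ and over $s\in[-d-2,1]$, using the second bound in \eqref{eq:cs}. After division by $tw=\sqrt{w/n}$, we obtain, for some $C_1\ge1$,
\[
1\le C_1\Bigl(B\sqrt{n/w}+\sqrt{nw^d\risk}+\sqrt\risk\Bigr).
\]
Suppose that $\risk\le r/n$ with $1\le r\le n/(9C_1^2)$, and take $w=(9C_1^2r)^{-1/d}\in[1/n,1]$. Each of the last two terms then contributes at most $1/3$. Thus $\Delta+2=nB\ge\sqrt{nw}/(3C_1)$, as claimed. \qed

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
If the VC dimension is finite, use Corollary~\ref{cor:examples} and \eqref{eq:risk}. If it is infinite, then for each $n$ the class shatters $2^n$ points. Identify them with $\{-1,1\}^n$, so that the traces of $\GC$ include the coordinate groups. Let $X$ be uniform on these points, and let $Y$ be independent of $X$ and uniform on $[-p,\alpha]$. Then \hyp{ass:density} holds with $D=1/b$, and $\eps=0$. By Theorem~\ref{thm:lower}(ii) with $d=n$, a shift $o(\sqrt n)$ forces $\risk\ge c$ for all large $n$.
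\end{proof}

\end{document}
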